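# Held-Out Fairness Tests in Offline Contextual Bandits Have an Exactly Quadratic Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present `LittleJohn`, a conversion that puts an arbitrary Seldonian algorithm into the form used by `RobinHood`: select one candidate policy, then test it on held-out data. Wherever the original algorithm finds a fair policy from $n$ samples, the converted one finds a fair policy from $O(n^2)$ samples, up to an arbitrarily small fixed slack in the constraints. The bound holds for every policy class closed under mixing and for possibly non-convex constraints on the joint law of groups, decisions and outcomes. It does not depend on the number of contexts or actions, on the complexity of the class, or on overlap. We prove that the square is necessary for every held-out test. As a consequence, we characterize the data needed to return a fair policy up to a polynomial. We also determine the price of preserving reward that the original algorithm earns but does not guarantee.

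## 1 Introduction

A *Seldonian* algorithm [18] returns either a policy or *No Solution Found* (`NSF`), and returns an unfair policy with probability at most $\delta$. Metevier et al. [13] gave the first such algorithm for offline contextual bandits. Their algorithm, `RobinHood`, selects a candidate on one part of the data and tests it on the rest. They state that it eventually stops returning `NSF`, and leave open how much data this takes.

Behind that question lies one about the design itself. The definition of a Seldonian algorithm does not mention a test, so how much is lost by insisting on one? In supervised learning little is lost, because a small holdout evaluates any predictor. A bandit log, however, can evaluate only the policies that it covers. An algorithm may be fair for reasons that no fresh log of similar size could confirm, so the loss might grow without bound as coverage deteriorates.

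We show that the loss is a squaring of the sample size, and in the worst case no less. Our contributions are: **1)** we convert any Seldonian algorithm that uses $n$ samples into a select-then-test algorithm that uses $O(n^2)$, with clipped importance sampling as its test; **2)** we construct a two-group tutoring problem on which every select-then-test algorithm needs $\Omega(n^2)$ samples; **3)** we deduce a characterization of Seldonian sample complexity that assumes no overlap; and **4)** we show that also preserving unguaranteed reward costs $\Theta(\sqrt{nK})$ samples when importance weights are bounded by $K\ge n$. The first result extends to episodic reinforcement learning with linear dependence on the horizon. Section 6 describes earlier work.

## 2 Contextual Bandits and Offline Learning

Contexts, actions and rewards lie in finite sets $\mathcal X$, $\mathcal A$ and $\mathcal R$, with $|\mathcal R|\ge2$. An *instance* $P=(d,p)$ consists of a context distribution $d$ and an environment $p(r|x,a)$, both unknown. Write $w=(a,r)$, $\pi(w|x)=\pi(a|x)$ and $p(w|x)=p(r|x,a)$. Under a policy $\pi$, the *episode* $(x,w)$ has probability $d(x)\pi(w|x)p(w|x)$. A log consists of i.i.d. episodes from a known behavior policy $\pi_b$, which may give some actions probability zero.

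The same notation covers episodes $w=(a_1,r_1,\dots,a_H,r_H)$ with history-dependent policies and environments. There $\pi(w|x)$ is the product of the action probabilities, and $p(w|x)$ is the product of the probabilities of the observations $r_j$. Bandits are the case $H=1$. A convex combination of policies is a policy, and likewise for environments. We put $b=H\ln|\mathcal R|$ and omit arguments from sums over $(x,w)$, as in $\sum d\pi p=1$.

Unless stated otherwise, the policy class $\Theta$ is convex. Being finite-dimensional, it contains the mean of every distribution on it. All sets and maps are Borel.

## 3 Problem Statement

Each episode has a *type* $s(x,a_1)\in\mathcal S$, such as an applicant's group together with the loan decision. It also has a *grade* $y(r_H)\in\mathcal Y$, such as the rounded reward, where $y$ is onto. Let $J=|\mathcal S||\mathcal Y|$, and let $\Delta$ be the set of distributions on $\mathcal S\times\mathcal Y$. The *base variables* $z(\pi,P)\in\Delta$ are the joint law of type and grade under $\pi$.

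The user supplies any set $F\subseteq\Delta$, and $\pi$ is *fair* if $z(\pi,P)\in F$. This covers statistical parity, disparate impact, equalized odds, treatment equality, reward floors, and their combinations. It does not cover quantities such as the best achievable reward. For $\eta\in(0,1]$, let $F^\eta$ be the points of $\Delta$ within $\ell_1$ distance $\eta$ of $F$.

**Definition 1.** A randomized algorithm $\mathsf A$ with outputs in $\Theta\cup\{\texttt{NSF}\}$ is *$\delta$-Seldonian for $F$* if, on every instance, it returns an unfair policy with probability at most $\delta$. We write $\mathcal P_{\mathsf A}$ for the set of instances on which it returns a policy with probability at least $1/2$.

**Definition 2.** A *level-$\beta$ select-then-test algorithm for $F$* splits its log into $D_c$ and $D_s$. From $D_c$ it chooses a candidate $\pi_c\in\Theta$ and a test, and it returns $\pi_c$ if $D_s$ passes the test. For every such choice, and every instance on which $\pi_c$ is unfair, a fresh $D_s$ must pass with probability at most $\beta$.

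Such an algorithm is $\beta$-Seldonian. `RobinHood` with Hoeffding bounds is an example, as is any learner followed by an outside audit on fresh data. We ask how much data a select-then-test algorithm needs to succeed on all of $\mathcal P_{\mathsf A}$.

## 4 LittleJohn Algorithm

**Profiles.** Let $\kappa(x,w)\in[0,1]$ be a function that does not depend on $r_H$. Think of it as the probability that an episode's grade is retained. The *profile* $\zeta(\pi,P,\kappa)=(u,\mu)$ is defined by
$$u(s,y)=\sum d\pi p\,\kappa\,\mathbb I\{\text{type }s,\text{ grade }y\},\qquad \mu(s)=\sum d\pi p\,\mathbb I\{\text{type }s\}.$$
It is linear in $\pi$ and in $d$, and $\mu$ does not depend on $p$. In general, a profile is any pair of a vector $u\ge0$ and a distribution $\mu$ with $\sum_yu(s,y)\le\mu(s)$. We use the norm $\|\zeta\|=\|u\|_1+\|\mu\|_1$.

A kernel $q(y|s)$ fills in the missing grades and gives a *completion*
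$$\zeta^q(s,y)=u(s,y)+\Big(\mu(s)-\sum_{y'}u(s,y')\Big)q(y|s).$$
In particular, $z(\pi,P)$ is a completion of $\zeta(\pi,P,\kappa)$.

Fix a set $\mathcal Q$ of $L$ kernels, and partition $\{\zeta:\zeta^q\in F\text{ for all }q\in\mathcal Q\}$ into $L'$ *cells*, so that

$$\text{every profile in the convex hull of a cell has all its completions in }F^{\eta/2}.\tag{1}$$

If $F$ is defined by $k$ linear inequalities, we can take $L=k$ and $L'=1$. For every $F$ we can take $L\le(9/\eta)^J$ and $L'\le(65/\eta)^{2J}$ (Appendix A).

**Parameters.** Suppose $\mathsf A$ uses $n$ episodes, and let $\beta\in(0,1)$. Set
$$\tau=\frac\eta8,\quad\gamma=\frac1{16L'},\quad\Lambda=16n,\quad\Gamma=\frac\Lambda\gamma,\quad\epsilon=\frac{\beta\gamma\tau}{55},$$
$$v=\lceil4J\Gamma/\epsilon^2\rceil,\quad T=\lceil vb/\epsilon^2\rceil,\quad m_0=\lceil v^2/\epsilon\rceil.$$
We take $|D_s|=v$ and $|D_c|=m_0+2Tv$.

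**Safety Test.** Let $\hat\zeta(\pi,\kappa)=(\hat u,\hat\mu)$ be the following estimate of a profile. The entry $\hat u(s,y)$ is the average over $D_s$ of $(\pi\kappa/\pi_b)\,\mathbb I\{\text{type }s,\text{ grade }y\}$. The entry $\hat\mu(s)$ is the average, over the contexts in $D_s$, of the probability that $\pi$ produces type $s$. The disagreement between $z\in\Delta$ and a pair $\zeta=(u,\mu)$ is
$$e(z,\zeta)=\sum_{s,y}\big(u(s,y)-z(s,y)\big)_++\sum_s\Big|\mu(s)-\sum_yz(s,y)\Big|.$$
The test clips importance weights at $\Gamma$ and assumes nothing about the grades of the clipped mass.

**Algorithm 1** `SafetyTest`$(\pi,D_s)$

1. Set $\kappa_\pi=\min\{1,\Gamma\pi_b/\pi\}$, with value 1 where the denominator vanishes.
2. Pass if every $z\in\Delta$ with $e(z,\hat\zeta(\pi,\kappa_\pi))\le\tau$ lies in $F^\eta$.

**Candidate Selection.** The candidate is an average of the policies that $\mathsf A$ returns on *simulated* logs. The simulator uses a prior $\Pi$ over instances, and integers $\ell,m$ chosen in Lemma 3. The final algorithm draws $\Pi$ at random from a fixed finite list, and its guarantee involves no prior. In averages, `NSF` counts as the zero function.

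**Algorithm 2** `LittleJohn`$(D_c,D_s;\mathsf A,\Pi)$

1. From $D_c$, take a log $D_\ell$ of $\ell$ episodes and the contexts $X_1,\dots,X_m$ of $m$ others.
2. Let $M$ be the posterior mean of $p$ given these data. Let $\hat d$ be the empirical distribution of $X_1,\dots,X_m$, and put $Q=(\hat d,M)$.
3. Let $\rho$ be the law of the output of $\mathsf A$ on a log from $Q$.
4. Set $\sigma=\mathbf E_{\pi\sim\rho}[\pi]$ and $\kappa=\min\{1,\Lambda\pi_b/\sigma\}$.
5. Find a cell $C$ with $\rho\{\pi\in\Theta:\zeta(\pi,Q,\kappa)\in C\}\ge\gamma$. Let $\pi_c$ be the mean of $\rho$ conditioned on this event. If there is no such cell, let $\pi_c$ be a fixed policy.
6. Return $\pi_c$ if `SafetyTest`$(\pi_c,D_s)$ passes, and `NSF` otherwise.

## 5 Theoretical Analyses

Our main result is that the select-then-test design is universal.

**Theorem 1** (Universality)**.** *Let $\mathsf A$ use $n$ episodes and be $\delta$-Seldonian for $F$, with $\delta\le1/(4L)$. For every $\beta\in(0,1)$, a suitable random choice of $\Pi$ makes `LittleJohn` a level-$\beta$ select-then-test algorithm for $F^\eta$ that returns a policy with probability at least $1-\beta$ on every $P\in\mathcal P_{\mathsf A}$. With absolute implied constants,*
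$$|D_c|=O\Big(\frac{J^2L'^8}{(\beta\eta)^6}\;n^2H\ln|\mathcal R|\Big),\qquad|D_s|=O\Big(\frac{JL'^3}{(\beta\eta)^2}\;n\Big).$$
**Proof.** See Appendix B.

The proof has three parts. **1)** Since $\mathsf A$ is valid on the simulator, its outputs must usually stay fair when outcomes that it almost never sees are changed. Hence some average of its outputs is fair even after clipping. **2)** Conditioning on $O(n^2)$ episodes makes the next $O(n)$ nearly independent. So $\mathsf A$ returns policies on simulated logs, and the simulator predicts the real test. **3)** The minimax theorem removes the prior.

No better candidate or test can avoid the square.

**Theorem 2** (The Square Is Necessary)**.** *Fix $\delta\in(0,1/8]$ and $\eta=1/40$. There is $c_\delta>0$ such that, for infinitely many $n$, the following holds for some bandit problem with two contexts, binary rewards, convex $\Theta$ and two linear constraints, and some $\delta$-Seldonian algorithm $\mathsf A$ that uses $n$ episodes. For every level-$\beta$ select-then-test algorithm for $F^\eta$ that uses at most $c_\delta n^2$ episodes, there is an instance on which it returns a policy with probability at most $\beta+0.01$, while $\mathsf A$ does so with probability at least $0.99$.* **Proof.** See Appendix C.

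Theorem 1 also addresses how much data is needed to avoid `NSF`. Fix $\delta\le1/(4L)$ and a family $\mathcal P$ of instances with a common context distribution. Let $n(\mathcal P,F)$ be the least sample size of a $\delta$-Seldonian algorithm $\mathsf A$ for $F$ with $\mathcal P\subseteq\mathcal P_{\mathsf A}$. Call $\pi$ *$\Gamma$-verifiable* on $P$ if all completions of $\zeta(\pi,P,\kappa_\pi)$ lie in $F$, where $\kappa_\pi$ clips at $\Gamma$. With $\nu$ ranging over distributions on $\Theta$, define
$$\mathrm{comp}(\mathcal P,F)=\inf_{\Gamma\ge1,\ \nu}\ \sup_{P\in\mathcal P}\ \Gamma\ln\frac2{\nu\{\pi\text{ is }\Gamma\text{-verifiable on }P\}}.$$

**Corollary 1** (Sample Complexity)**.** *For a constant $C$ that depends only on $J,\eta,\delta$,*
$$n(\mathcal P,F^\eta)\le C\,\mathrm{comp}(\mathcal P,F)\qquad\text{and}\qquad\mathrm{comp}(\mathcal P,F^\eta)\le C\,b^2\,n(\mathcal P,F)^3.$$
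**Proof.** See Appendix E. Sample sizes are taken to be at least 1.

Theorem 1 preserves any reward level that $\mathsf A$ guarantees, since that level can be written into $F$. Reward that $\mathsf A$ earns without guaranteeing it has a different price, which depends on overlap.

**Theorem 3** (Preserving Reward)**.** *Let $H=1$, and suppose $\pi\le K\pi_b$ for all $\pi\in\Theta$.*

*(a) Let $F$ be convex, and let $\mathsf A$ use $n$ episodes and be $\delta$-Seldonian for $F$, with $\delta\le\eta/32$. Some level-$\beta$ select-then-test algorithm for $F^\eta$ uses $\mathrm{poly}(J/(\beta\eta))\,(n+\sqrt{nK})$ episodes and has the following property. On every $P\in\mathcal P_{\mathsf A}$, with probability at least $1-\beta$, it returns a policy whose base variables are within $\eta$ of $\bar z_P=\mathbf E[z(\mathsf A(D),P)\mid\mathsf A(D)\ne\texttt{NSF}]$.*

*(b) Fix $\delta$ and $\eta=1/40$. For infinitely many $n$ and all sufficiently large $K$, there are a problem with one linear constraint and a $\delta$-Seldonian $\mathsf A$ that uses $n$ episodes for which the following holds. For every level-$\beta$ select-then-test algorithm for $F^\eta$ that uses at most $c_\delta\sqrt{nK}$ episodes, there is $P\in\mathcal P_{\mathsf A}$ on which $\bar z_P$ has mean reward at least $0.9$, yet the algorithm returns a policy with mean reward above $0.7$ with probability at most $\beta+0.01$.*

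**Proof.** See Appendix D.

Finally, the two structural hypotheses of Theorem 1 are needed.

**Proposition 1.** *If $\Theta$ need not be convex, no bound depending only on $n,b,J,\beta,\eta$ holds in Theorem 1. The same is true if the condition on $\delta$ is replaced by $\delta\le\delta_0$ for an absolute constant $\delta_0>0$.* **Proof.** See Appendix E.

These results concern data and not computation. We do not know how to find the list of priors efficiently. The constants in Theorem 1 are polynomial for linear constraints and exponential in $J$ for general $F$, and only its dependence on $n$ is shown to be optimal.

## 6 Related Work

The held-out test comes from high-confidence policy improvement [17] and the Seldonian framework [13; 18]. Data splitting goes back at least to Cox [6], and is known to be dominated by other procedures in selective inference [8; 9]. SNPL [5] avoids splitting in safe policy learning through algorithmic stability, assuming positivity and a finite policy class. Pessimistic methods [11; 19] bound the regret of particular algorithms under weak coverage. Bastani et al. [1] compare the sample complexities of different policy learning tasks with abstention. To our knowledge, no published work compares held-out testing with all Seldonian algorithms.

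Several of our tools are borrowed. Clipping weights and bounding the clipped part in the worst case follows Manski [12] and Bottou et al. [3]. Lemma 3 is a version of the pinning, or correlation rounding, lemma [14; 15], which is related to finite de Finetti theorems [7]. Blanc and Valiant [2] use correlation rounding to prove a polynomial equivalence between adaptive and oblivious adversaries. Our additions are the extraction of a verifiable policy from an arbitrary valid algorithm, and its transfer from simulated to real contexts.

The quantity in Corollary 1 is a weighted fractional covering number in the sense of Chen et al. [4]. Theorem 2 uses a collision test [10]. Theorem 3(a) is a form of bagging. Theorem 3(b) uses the known fact that imitating successful actions does not reduce expected reward [16].

## A Correctness of the Components

**Cells.** Suppose $F$ is defined by $k$ linear inequalities. For each inequality, take the kernel that assigns every type its worst grade. A profile whose $k$ corresponding completions lie in $F$ has all its completions in $F$. These profiles form a convex set, so one cell suffices.

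For general $F$, let $\mathcal Q$ be an $\eta/4$-net of the kernels in the norm $\max_s\|q(\cdot|s)\|_1$, and use cells of diameter at most $\eta/8$. Profiles lie in a ball of radius 2 in dimension at most $2J$, so the volume bound gives the stated $L$ and $L'$. Property (1) follows from
$$\|\zeta^q-\zeta'^{q'}\|_1\le2\|\zeta-\zeta'\|+\max_s\|q(\cdot|s)-q'(\cdot|s)\|_1.$$

**Lemma 1** (Safety Test)**.** *Fix $\pi$, any $\Gamma\ge1$ and any size $v$ of $D_s$. Let $\kappa$ satisfy $\pi\kappa\le\Gamma\pi_b$.*

*(a) On any instance $P=(d,p)$, $\mathbf E\|\hat\zeta(\pi,\kappa)-\zeta(\pi,P,\kappa)\|\le2\sqrt{J\Gamma/v}$. The same holds given the contexts of $D_s$, with $d$ replaced by their empirical distribution.*

*(b) If the test passes and $\|\hat\zeta(\pi,\kappa_\pi)-\zeta(\pi,P,\kappa_\pi)\|\le\tau$, then all completions of $\zeta(\pi,P,\kappa_\pi)$ lie in $F^\eta$.*

*(c) If $\|\hat\zeta(\pi,\kappa)-\zeta^*\|\le\tau$ for a profile $\zeta^*$ whose completions all lie in $F^{\eta/2}$, then the test passes.*

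*Proof.* (a) The estimate is unbiased. Each weight is at most $\Gamma$ and has mean at most 1. So the coordinate variances of $\hat u$ sum to at most $\Gamma/v$, and those of $\hat\mu$ sum to at most $1/v$. Apply Cauchy–Schwarz.

(b) The function $e(z,\zeta)$ is 1-Lipschitz in $\zeta$, and it vanishes when $z$ is a completion of $\zeta$.

(c) We have $\pi\kappa\le\min\{\pi,\Gamma\pi_b\}=\pi\kappa_\pi$, and $e$ is nondecreasing in $u$. So every $z$ examined by the test has $e(z,\hat\zeta(\pi,\kappa))\le\tau$, and hence $e(z,\zeta^*)\le2\tau$.

Write $\zeta^*=(u,\mu)$, and let $e_1,e_2$ be the two sums in $e(z,\zeta^*)$. Replacing $z$ by $z'=\max\{z,u\}$ moves it by $e_1$. In each row $s$, rescale $z'-u\ge0$ so that the row of $z'$ sums to $\mu(s)$, adding mass arbitrarily if $z'-u$ vanishes there. This moves $z'$ by at most $e_1+e_2$ and yields a completion of $\zeta^*$. Thus $z$ is within $4\tau=\eta/2$ of $F^{\eta/2}$. $\square$

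**Lemma 2** (Extracting a Verifiable Policy)**.** *Let $\mathsf A$ be as in Theorem 1 and let $Q$ be any instance. Define $\rho,\sigma,\kappa$ as in Algorithm 2. If $\rho(\Theta)\ge3/8$, then line 5 finds a cell, $\pi_c\kappa\le\Gamma\pi_b$, and all completions of $\zeta(\pi_c,Q,\kappa)$ lie in $F^{\eta/2}$.*

*Proof.* Write $Q=(d,p)$. For $q\in\mathcal Q$, let $Q_q$ act as $Q$, except that with probability $1-\kappa(x,w)$ it replaces $r_H$ by a reward whose grade is drawn from $q(\cdot|s)$. This is an instance, and $z(\pi,Q_q)=\zeta(\pi,Q,\kappa)^q$ for every $\pi$.

Couple the logs from $Q$ and from all the $Q_q$ using the same replacement coins, and run $\mathsf A$ on them with the same randomness. The probability that any reward is replaced is at most
$$n\sum d\pi_bp\,\mathbb I\{\sigma>\Lambda\pi_b\}\le\frac n\Lambda\sum d\sigma p\le\frac1{16}.$$
If none is replaced, all the outputs agree. Since $\mathsf A$ is Seldonian on every $Q_q$,
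$$\rho\{\pi\in\Theta:\zeta(\pi,Q,\kappa)^q\in F\text{ for all }q\in\mathcal Q\}\ge\tfrac38-\tfrac1{16}-L\delta\ge\tfrac1{16}.$$
So some cell has mass at least $\gamma$. Then $\pi_c\le\sigma/\gamma$, which gives $\pi_c\kappa\le\Gamma\pi_b$. By linearity, $\zeta(\pi_c,Q,\kappa)$ lies in the convex hull of the cell, and (1) applies. $\square$

## B Proof of Theorem 1: Universality

We have $2\sqrt{J\Gamma/v}\le\epsilon$. By Lemma 1(a,b) and Markov's inequality, the test has level at most $\epsilon/\tau\le\beta$ for any candidate. The sample sizes follow from the choice of parameters. It remains to show that the candidate passes.

Fix a finitely supported prior $\Pi$ on $\mathcal P_{\mathsf A}$ and draw $P\sim\Pi$. Given $P$, draw a log $D_\ell$ and further episodes $(X_i,W_i)$, $i\ge1$, independently. Let $\mathcal F$ be generated by $D_\ell$ and $X_1,\dots,X_m$. Let $\mathcal F^+$ be generated by $\mathcal F$ and $X_{m+1},\dots,X_{m+v}$. Put
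$$M=\mathbf E[p\mid\mathcal F],\qquad M^+=\mathbf E[p\mid\mathcal F^+].$$
Episodes $m+1,\dots,m+v$ form $D_s$, and $d_s$ denotes the empirical distribution of their contexts. Given $\mathcal F$, each $W_i$ with $i\le m$ has law $\pi_bM(\cdot|X_i)$. Given $\mathcal F^+$, each $W_i$ with $i\le m+v$ has law $\pi_bM^+(\cdot|X_i)$.

**Lemma 3** (Pinning)**.** *There are $\ell\ge0$ and $m\ge m_0$, not depending on the data, such that $\ell+m\le m_0+2Tv$ and the following hold.*

*(a) For any $v$ distinct indices in $\{1,\dots,m\}$, the joint law of the corresponding $W_i$ given $\mathcal F$ is within expected total variation distance $\epsilon$ of the product of its marginals. The same holds for $\{1,\dots,m+v\}$ and $\mathcal F^+$.*

*(b) The quantity $\xi=\frac1m\sum_{i\le m}\mathrm{KL}\big(\pi_bM^+(\cdot|X_i)\,\|\,\pi_bM(\cdot|X_i)\big)$ satisfies $\mathbf E\xi\le\epsilon^2/v$.*

*Proof.* Let $h(\ell,m)$ be the conditional entropy of $W_1$ given $D_\ell,X_1,\dots,X_m$. It is nonincreasing in both arguments, and
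$$h(\ell,m)=\mathbf E[-\ln\pi_b(W_1|X_1)]+\mathbf E[-\ln M(W_1|X_1)].$$
The first term does not depend on $(\ell,m)$. The second is a sum of $H$ conditional entropies of $\mathcal R$-valued variables, so it lies in $[0,b]$. Telescoping over the pairs $(tv,m_0+tv)$ for $0\le t<T$, we find a pair with
$$h(\ell,m)-h(\ell+v,m+v)\le b/T\le\epsilon^2/v.$$
Part (b) follows because $\mathbf E\xi=h(\ell,m)-h(\ell,m+v)$.

For (a), let $m'\in\{m,m+v\}$. The expected KL divergence from the joint law to the product equals $v\,h(\ell,m')$ minus the joint conditional entropy. That entropy is at least the sum of the entropies of each $W_i$ when the other $v-1$ are also given. By exchangeability, each of these equals $h(\ell+v-1,m'-v+1)\ge h(\ell+v,m+v)$. So the expected divergence is at most $\epsilon^2$. Apply Pinsker's and Jensen's inequalities. $\square$

**Property 1** ($\mathsf A$ returns policies on the simulator)**.** $\Pr(\rho(\Theta)<3/8)\le16\epsilon$.

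*Proof.* Split a log of $v$ episodes into $\lfloor v/n\rfloor\ge\epsilon^{-2}$ blocks of size $n$. Let $f$ be the fraction of blocks on which $\mathsf A$ returns a policy. For a real log, given $P$, the variable $f$ has mean at least $1/2$ and variance at most $\epsilon^2/4$. Hence $\mathbf E(1/2-f)_+\le\epsilon$.

A log from $Q$ is obtained by choosing $v$ indices from $\{1,\dots,m\}$ with replacement, and then drawing independently from the laws $\pi_bM(\cdot|X_i)$. The indices are distinct except with probability $v^2/m\le\epsilon$. For distinct indices, the actual episodes $(X_i,W_i)$ form a real log. By Lemma 3(a), the unconditional laws of the simulated and real logs are therefore within $2\epsilon$ in total variation.

Since $(1/2-f)_+\in[0,1/2]$, the simulated log has $\mathbf E(1/2-f)_+\le2\epsilon$. For that log, $\mathbf E[f\mid\mathcal F]=\rho(\Theta)$. Jensen's inequality gives $\mathbf E(1/2-\rho(\Theta))_+\le2\epsilon$, and Markov's inequality finishes the proof. $\square$

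The objects $\rho$ and $\kappa$ depend on the contexts used by the simulator. The next property shows that they do not overfit those contexts.

**Property 2** (Transfer to the safety contexts)**.** *Let*
$$B=\mathbf E_{\pi\sim\rho}\big\|\zeta(\pi,(\hat d,M),\kappa)-\zeta(\pi,(d_s,M^+),\kappa)\big\|.$$
*Then $\mathbf EB\le27\epsilon$.*

*Proof.* Let $d^+$ be the empirical distribution of all $m+v$ contexts. Define $\rho^+,\sigma^+,\kappa^+$ as in Algorithm 2 from the instance $(d^+,M^+)$. Put
$$G(\rho',\kappa')=\mathbf E_{\pi\sim\rho'}\big\|\zeta(\pi,(\hat d,M^+),\kappa')-\zeta(\pi,(d_s,M^+),\kappa')\big\|.$$

*Changing the environment.* We have $\sigma\kappa\le\min\{\sigma,\Lambda\pi_b\}$. Any two distributions satisfy $\sum(\sqrt{p_1}-\sqrt{p_2})^2\le\mathrm{KL}(p_1\|p_2)$. By Cauchy–Schwarz,
$$\begin{aligned}B-G(\rho,\kappa)&\le\sum\hat d\sigma\kappa\,|M-M^+|\\&\le\Big(\sum\hat d\sigma\big(\sqrt M+\sqrt{M^+}\big)^2\Big)^{1/2}\Big(\Lambda\sum\hat d\pi_b\big(\sqrt M-\sqrt{M^+}\big)^2\Big)^{1/2}\le2\sqrt{\Lambda\xi}.\end{aligned}$$
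The last expression has mean at most $\epsilon$, by Lemma 3(b) and $v\ge4\Lambda$.

*Changing the simulator.* Let $\theta$ be the total variation distance between $\rho$ and $\rho^+$. Comparing both simulated logs with a log from $(\hat d,M^+)$ gives $\theta\le\sqrt{n\xi/2}+nv/m$. So $\mathbf E\theta\le2\epsilon$.

Since $\sigma\kappa=\min\{\sigma,\Lambda\pi_b\}$, and likewise for $\sigma^+\kappa^+$,
$$\sigma|\kappa-\kappa^+|\le|\sigma\kappa-\sigma^+\kappa^+|+\kappa^+|\sigma^+-\sigma|\le2|\sigma-\sigma^+|.$$
Every instance $(d',p')$ satisfies $\sum d'p'|\sigma-\sigma^+|\le2\theta$, because $\sum d'p'\pi=1$ for each policy. So replacing $\kappa$ by $\kappa^+$ moves each of the two profiles in $G$ by at most $4\theta$, on average over $\rho$. Replacing $\rho$ by $\rho^+$ then costs at most $4\theta$, since the integrand lies in $[0,4]$. Thus
$$G(\rho,\kappa)\le G(\rho^+,\kappa^+)+12\theta.$$

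*Using symmetry.* Condition on $D_\ell$ and on the multiset of all $m+v$ contexts. This fixes $M^+$, $\rho^+$ and $\kappa^+$. The safety contexts are then a uniform sample without replacement from the multiset.

For a fixed $\pi$, the profile is an average over contexts of pairs of vectors of $\ell_1$ norm at most 1. So its value at $d_s$ differs from its value at $d^+$ by at most $2\sqrt{J/v}\le\epsilon$ in expectation. Its value at $\hat d$ differs from its value at $d^+$ by at most $4v/m\le\epsilon$. Hence $\mathbf EG(\rho^+,\kappa^+)\le2\epsilon$.

The three contributions sum to $\epsilon+24\epsilon+2\epsilon$. $\square$

**The candidate passes.** Consider the event $\rho(\Theta)\ge3/8$, which belongs to $\mathcal F$, and put
$$\zeta^*=\zeta(\pi_c,Q,\kappa),\qquad\zeta_s=\zeta(\pi_c,(d_s,M^+),\kappa).$$
By Lemmas 2 and 1(c), the test passes if $\|\hat\zeta(\pi_c,\kappa)-\zeta^*\|\le\tau$.

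The candidate is a mean of $\rho$ over an event of mass at least $\gamma$, so $\|\zeta^*-\zeta_s\|\le B/\gamma$. By Property 2, this exceeds $\tau/2$ with probability at most $54\epsilon/(\gamma\tau)$.

Given $\mathcal F^+$, both $\pi_c$ and $\kappa$ are fixed. If the $W_i$ in $D_s$ were independent with laws $\pi_bM^+(\cdot|X_i)$, Lemma 1(a) would bound the probability of $\|\hat\zeta(\pi_c,\kappa)-\zeta_s\|>\tau/2$ by $2\epsilon/\tau$. By Lemma 3(a), the true probability is larger by at most $\epsilon$.

Together with Property 1, the probability of `NSF`, averaged over $\Pi$, is at most
$$16\epsilon+\frac{54\epsilon}{\gamma\tau}+\frac{2\epsilon}\tau+\epsilon\le\frac{55\epsilon}{\gamma\tau}=\beta,$$
where we used $\gamma\le1/16$ and $\tau\le1/8$.

**Removing the prior.** Each prior determines the set of pairs $(D_c,D_s)$ on which Algorithm 2 returns a policy. There are finitely many such sets. Choose priors $\Pi_1,\dots,\Pi_r$ that represent all of them.

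To each $P\in\mathcal P_{\mathsf A}$, associate the vector in $[0,1]^r$ of the probabilities that these $r$ algorithms return a policy on $P$. We have shown that every convex combination of these vectors has a coordinate of at least $1-\beta$. So their convex hull is disjoint from $(-\infty,1-\beta)^r$. A separating hyperplane gives a probability vector $\lambda$ whose inner product with each of these vectors is at least $1-\beta$. Drawing $\Pi_j$ with probability $\lambda_j$ proves the theorem. $\square$

## C Proof of Theorem 2: The Square Is Necessary

**The problem.** Let $k$ be large and $K=16^k$. There are $K$ *lessons*, and a *syllabus* is a $k$-tuple of lessons. The type is the context, 1 or 2. The grade is the reward, where 0 is a failure and 1 is a success. The behavior policy plays a uniform lesson in context 1 and a uniform syllabus in context 2.

A policy in $\Theta$ is specified by a distribution $\nu$ over syllabi. In context 2 it plays a syllabus drawn from $\nu$. In context 1 it plays a uniformly chosen entry of such a syllabus. This class is convex. Let
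$$F=\{z:z(1,0)\le1/40,\ z(2,0)\le1/40\}.$$
When the contexts are equally likely, a failure rate above $1/10$ in either context puts a policy outside $F^\eta$.

**An algorithm with $n=O(\sqrt K)$.** Let $t=\lceil C_0\delta^{-2}4^k\rceil$ for a large absolute constant $C_0$, and let $n=8t$. The algorithm $\mathsf A$ takes two batches of $t$ episodes with context 1 and one batch of $t$ episodes with context 2. It checks that:

1. at least a third of the first batch are successes;
2. no lesson appears in the first batch with both rewards;
3. the context-2 batch has no failure.

It then returns the syllabus formed by the first $k$ successful lessons of the second batch. It returns `NSF` if a check fails or if there are too few episodes or successes.

**$\mathsf A$ is Seldonian.** Fix any instance and condition on the contexts. Let $p_i$ be the success probability of lesson $i$. Let $\bar p$ and $V$ be the averages of $p_i$ and of $p_i(1-p_i)$ over lessons. Let $\bar f$ be the average failure probability of a syllabus in context 2. Consider the conditions
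$$\bar p\ge1/4,\qquad V\le\delta/320,\qquad\bar f\le4^{-k}\delta/80.\tag{2}$$

If one of them fails, the corresponding check passes with probability at most $\delta$. For the first, this is Hoeffding's inequality. For the third, the probability is $(1-\bar f)^t$.

For the second, let $Z$ count the pairs in the first batch that have the same lesson and different rewards. A given pair is counted with probability $2V/K$. Two given pairs that share one episode are both counted with probability $V/K^2$. So $\mathbf EZ=t(t-1)V/K$ and $\mathrm{Var}\,Z\le(1+t/K)\,\mathbf EZ$. By Chebyshev's inequality,
$$\Pr(Z=0)\le\frac{K+t}{t(t-1)V}\le\delta.$$

Now suppose (2) holds, and extend the second batch to an infinite sequence. Its first $k$ successful lessons are i.i.d. with probabilities $p_i/(K\bar p)\le4/K$. The resulting syllabus has expected failure rate $V/\bar p\le\delta/80$ in context 1, and at most $4^k\bar f\le\delta/80$ in context 2. By Markov's inequality, each rate exceeds $1/40$ with probability at most $\delta/2$. So $\mathsf A$ is $\delta$-Seldonian.

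**The hard instances.** For a set $G$ of lessons, let $P_G$ have equally likely contexts. In context 1, a lesson succeeds exactly when it lies in $G$. In context 2, every syllabus succeeds. If $|G|\ge0.4K$ and $k$ is large, $\mathsf A$ returns a policy with probability at least $0.99$.

Let $c=2^{-13}$, and consider a select-then-test algorithm that uses at most $cK=\Theta(\delta^4n^2)$ episodes. Include each lesson in $G$ independently with probability $1/2$. Condition on $D_c$ and on the randomness of the selection step. Let $\nu$ specify the candidate, and let $g_i$ be the probability with which it plays lesson $i$ in context 1.

Let $S$ consist of the lessons logged in context 1 in $D_c$, together with those for which $g_i>1/(cK)$. Then $|S|\le2^{-12}K$. Let $E$ be the set of syllabi with at least $k/2$ entries in $S$. Its probability under the behavior policy is at most $2^k(2^{-12})^{k/2}=2^{-5k}$.

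*Case 1: $\nu(E)>1/10$.* Alter $P_G$ so that the syllabi in $E$ always fail in context 2. The candidate is then outside $F^\eta$, so it passes with probability at most $\beta$. The law of $D_s$ changes by at most $cK2^{-5k}=c2^{-k}$ in total variation. On $P_G$, the candidate therefore passes with probability at most $\beta+c2^{-k}$.

*Case 2: $\nu(E)\le1/10$.* Then $\sum_{i\notin S}g_i\ge0.45$. Membership in $G$ of the lessons outside $S$ is still given by independent fair coins. So $\sum_{i\notin S}g_i\,\mathbb I\{i\notin G\}$ has mean at least $0.225$ and variance at most $1/(4cK)$. With probability $1-O(1/K)$ it exceeds $1/10$. In that event the candidate is outside $F^\eta$ on $P_G$ itself, and passes with probability at most $\beta$.

Averaged over $G$, the algorithm returns a policy with probability at most $\beta+o(1)$ as $k\to\infty$. Since $\Pr(|G|<0.4K)=o(1)$, the same bound holds for some $G$ with $|G|\ge0.4K$. $\square$

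## D Proof of Theorem 3: Preserving Reward

**Part (a).** In this proof, let $\epsilon$ be a small absolute multiple of $\beta\eta$, and let $r=\lceil J/\epsilon^2+\sqrt{K/n}\rceil$. The procedure `Avg` runs $\mathsf A$ on $r$ disjoint logs. If at least $r/4$ runs return policies, it outputs their average. Otherwise it outputs `NSF`.

On any instance, Chebyshev's inequality shows that at most $\eta r/16$ runs return unfair policies, except with probability $O(\epsilon^2/\eta^2)$. In that case, by convexity of $F$, the output is `NSF` or has base variables in $F^{\eta/2}$.

The candidate is $\pi_c=\texttt{Avg}(D_c)$, or a fixed policy if this is `NSF`. The test computes a second output $\pi'$ of `Avg` from part of $D_s$, and fails if it is `NSF`. Call a context $x$ *rough* if
$$\sum_{a:\pi_b(a|x)>0}\frac{(\pi_c(a|x)-\pi'(a|x))^2}{\pi_b(a|x)}>\frac K{r\epsilon}.$$
Let $U$ be the $\ell_1$ norm of the contribution of the non-rough contexts to $z(\pi_c,P)-z(\pi',P)$, plus $2d(\text{rough})$. Then
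$$\|z(\pi_c,P)-z(\pi',P)\|_1\le U\le\|z(\pi_c,P)-z(\pi',P)\|_1+4d(\text{rough}).$$
On $\lceil JK/(r\epsilon^3)+\epsilon^{-2}\rceil$ further episodes, estimate the first part of $U$ by importance sampling and the second by counting. The variance calculation of Lemma 1(a) gives $\mathbf E|\hat U-U|\le2\epsilon$. The test passes if $\hat U\le\eta/4$. The total sample size is as claimed.

Suppose a fixed $\pi_c$ is outside $F^\eta$ and $\pi'$ is inside $F^{\eta/2}$. Then $U>\eta/2$. So the test has level $O(\epsilon/\eta)\le\beta$.

Now let $P\in\mathcal P_{\mathsf A}$. Both averages exist except with probability $O(1/r)$. Given the numbers of returned policies, they are independent averages of at least $r/4$ i.i.d. policies with a common mean. So each has base variables within expected distance $\sqrt{4J/r}\le2\epsilon$ of $\bar z_P$.

Every policy in $\Theta$ has $\sum_a\pi^2/\pi_b\le K$. The sum that defines roughness therefore has mean at most $8K/r$ at each context, and $\mathbf E\,d(\text{rough})\le8\epsilon$. Thus $\mathbf E\hat U=O(\epsilon)$, and Markov's inequality proves (a).

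**Part (b).** Take $m$ contexts, $K$ actions, uniform logging, binary rewards and all policies. Let $F$ require mean reward at least $0.4$.

From $10m$ episodes, form a *base policy*. In each context it plays the first logged action that succeeded there, and it follows $\pi_b$ if there is none. Given that it exists, this action has expected reward $\sum_ap_a^2/\sum_ap_a\ge\frac1K\sum_ap_a$, where the $p_a$ are the success probabilities in that context. So on every instance, a base policy earns at least as much as $\pi_b$ in expectation.

Let $\mathsf A$ average $O(\ln(2/\delta))$ independent base policies. It returns the average if $O(\ln(2/\delta))$ separate episodes have mean reward at least $0.45$. If $\pi_b$ earns less than $0.43$, this check passes with probability at most $\delta$. Otherwise the average earns less than $0.4$ with probability at most $\delta$. Both claims follow from Hoeffding's inequality. So $\mathsf A$ is $\delta$-Seldonian, with $n=\Theta_\delta(m)$.

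Now let $d$ be uniform, and give each pair $(x,a)$ a deterministic reward chosen by an independent fair coin. As $K\to\infty$, uniformly in $m$, the following holds with probability $1-o(1)$: the behavior policy earns at least $0.48$, and in 99% of the contexts at least 40% of the actions succeed. Such an instance lies in $\mathcal P_{\mathsf A}$, and $\bar z_P$ has mean reward at least $0.99(1-e^{-4})>0.9$.

Consider a select-then-test algorithm with at most $N=\lfloor\sqrt{mK}/30\rfloor$ episodes. Let $S$ contain the pairs logged in $D_c$ and the pairs with $d(x)\pi_c(a|x)>1/N$. Then $|S|\le2N$, so $D_s$ meets $S$ with probability at most $2N^2/(mK)<0.003$.

Let $\omega$ be the candidate's mass on $S$. By Chebyshev's inequality, the reward it collects outside $S$ is within $0.01$ of $(1-\omega)/2$, except with probability $O(1/N)$. In that case, a total reward above $0.7$ forces $\omega>0.38$, and so the reward outside $S$ is below $0.32$.

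Setting the rewards on $S$ to zero then puts the candidate outside $F^\eta$. Hence it passes on the original instance with probability at most $\beta+0.003$. Averaging over the coins proves (b). $\square$

## E Proofs of Corollary 1 and Proposition 1

**Corollary 1.** For the first inequality, take $\Gamma$ and $\nu$ such that $\nu$ gives mass at least $\alpha>0$ to the $\Gamma$-verifiable policies of each $P\in\mathcal P$. Draw $\lceil2/\alpha\rceil$ policies from $\nu$. Run Algorithm 1 on all of them with one log, and return any that passes.

With $C\,\Gamma\ln(2/\alpha)$ episodes, Bernstein's inequality and a union bound show that all the profile estimates have error at most $\tau$, except with probability $\delta$. This holds on every instance. By Lemma 1(b), the algorithm is $\delta$-Seldonian for $F^\eta$. By Lemma 1(c), it returns a policy on each $P\in\mathcal P$ with probability at least $1-e^{-2}-\delta\ge1/2$.

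For the second inequality, apply Theorem 1 with $\beta=1/4$ to an algorithm that uses $n=n(\mathcal P,F)$ episodes. On each $P\in\mathcal P$, with probability at least $1/2$, the candidate passes and its profile estimate has error at most $\tau$. By Lemma 1(b), it is then $\Gamma$-verifiable for $F^\eta$.

Let $\nu$ be the law of the candidate when $D_c$ is generated from the common context distribution with uniformly random rewards. Every log has at least $e^{-b|D_c|}$ times the probability that it has under $P$. So $\nu$ gives the verifiable policies mass at least $e^{-b|D_c|}/2$. Substitute $\Gamma=O(n)$ and $|D_c|=O(bn^2)$. $\square$

**Proposition 1.** For the first claim, take one context, $K$ uniformly logged actions, binary rewards and only the deterministic policies. Let $F$ require a failure rate of at most $1/40$, and let $\eta=1/40$. Let $\mathsf A$ return a uniformly random action if it sees no failure in $\lceil(40/\delta)\ln(1/\delta)\rceil$ episodes.

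If the average failure rate exceeds $\delta/40$, then $\mathsf A$ returns a policy with probability at most $\delta$. Otherwise its action is unfair with probability at most $\delta$, by Markov's inequality. On the instance where every action succeeds, $\mathsf A$ always returns a policy. Comparing with the instance where only the candidate fails shows that any held-out test passes there with probability at most $\beta+|D_s|/K$. Here $K$ is arbitrary.

For the second claim, take one context and three actions $a_0,a_1,a_2$, each with its own type. The action $a_0$ is never logged and has success probability $\phi$. For $\theta\in[0,1]$, let $\pi_\theta=(1/2,(1-\theta)/2,\theta/2)$. These policies form a convex class. Both $\theta/2$ and $\phi/2$ are probabilities of events determined by type and grade, so we may let $F$ require $|\theta-\phi|\ge\delta/2$.

Returning $\pi_\theta$ for a uniform $\theta$ is $\delta$-Seldonian and never gives `NSF`. For $\eta<\delta/4$, however, each candidate $\pi_\theta$ lies outside $F^\eta$ when $\phi=\theta$. The law of the log does not depend on $\phi$, so no level-$\beta$ test passes with probability above $\beta$, at any sample size. $\square$
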